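# Local Solutions of Empirical MAP and Empirical Partially Bayes in Tucker Factorization: When Do They Exist?

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical MAP estimation and empirical partially Bayesian (PB) learning are inexpensive substitutes for variational Bayesian (VB) rank selection. Their global solutions are trivial, so their justification rests on local solutions, which resemble the VB solution in matrix factorization. We show that this justification breaks down in Tucker factorization, and identify the cause as the null cone of invariant theory. Some multilinear ranks, such as (2,3,5), admit no local solution for any data. At the other ranks, for large tensors and small noise, an accurate local solution of the true rank exists exactly when the true core lies outside the null cone. Additive, polynomial and pairwise-interaction models give cores inside it, and for them local search drives the relevance of a true component to zero however strong the signal is. VB has no such obstruction. Finally, we show that a modified point estimator recovers the rank for every sufficiently strong core.

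## 1 INTRODUCTION

Automatic relevance determination (ARD) selects the size of a factorization by estimating a prior variance for each component and discarding the components whose variance vanishes. In Tucker factorization it has been combined with VB learning (Zhao et al., 2015) and with the cheaper MAP estimation (Mørup and Hansen, 2009). PB learning lies between the two: it integrates out the core and point-estimates the factors (Chu and Ghahramani, 2009).

When the prior variances are estimated, the MAP and PB objectives are unbounded below. Nakajima and Sugiyama (2014) explained why the methods can work nevertheless. In matrix factorization (MF), a non-trivial *local* solution appears once a singular value exceeds a threshold, and it behaves like the VB solution. They asked whether the factorization models differ in an essential way. For Tucker factorization they gave experiments suggesting that the MF picture carries over.

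We prove that there is an essential difference. For tensors, the set of singular matrices is replaced by the *null cone*, which can contain tensors of full multilinear rank. Our results are as follows.

- An arithmetic function of the rank excludes certain ranks for every observation and every pattern of missing entries (Theorem 1).
- An accurate local solution exists when the true core is far enough from the null cone (Theorem 2). None exists when the core lies in it, however small the noise (Theorem 3).
- Empirical VB has an accurate solution of the true rank for every sufficiently strong core (Theorem 4).
- If the precisions of the modes are added instead of multiplied, the local solution of largest rank has exactly the true rank (Theorem 5).

The closest earlier work outside Bayesian factorization concerns Kronecker covariance estimation. Gerard and Hoff (2016) studied the tensor decomposition associated with its maximum likelihood estimator. Améndola et al. (2021) linked the existence of that estimator to invariant theory, and Derksen et al. (2022), building on Bryan et al. (2018), classified the dimensions for which it exists. We use their classification. These works treat a directly observed tensor and a global optimum. They do not imply Theorems 2 and 3, where the core is latent and the optimum is local. In particular, noise almost surely moves a core out of the null cone whenever the rank allows it, and Theorem 3 shows that this does not help. The landscape analysis of Frandsen and Ge (2020) concerns exact Tucker decomposition without estimated hyperparameters.

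## 2 BACKGROUND

### 2.1 Bayesian Tucker Factorization

We write $\|\cdot\|$ for the Frobenius norm, $X_{(n)}$ for the mode-$n$ unfolding, and $\mu_n(X)=X_{(n)}X_{(n)}^\top$ for the $n$-th *marginal*. "Rank" means multilinear rank. For matrices $B_1,\dots,B_N$, let
$$B\cdot W=W\times_1B_1\cdots\times_NB_N,$$
and let $B$ also denote their Kronecker product.

We observe
$$Y=X^*+E\in\mathbb R^{M_1\times\cdots\times M_N},\qquad X^*=U^*\cdot S .$$
The entries of $E$ are independent $\mathcal N(0,\sigma^2)$, each $U_n^*$ has orthonormal columns, and $S\in V=\mathbb R^{r_1\times\cdots\times r_N}$. Put $M=\sum_nM_n$ and $D=\prod_nr_n$. Let $s(S)$ be the minimum over $n$ of the $r_n$-th singular value of $S_{(n)}$. We assume $s(S)>0$.

The *core* of a tensor $X$ of rank $r$ is $U^\top\cdot X$, where $U_n$ is an orthonormal basis of the column space of $X_{(n)}$. It is unique up to orthogonal transformations. Unless stated otherwise, constants in $\lesssim$ and $O(\cdot)$ depend only on $r=(r_1,\dots,r_N)$.

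For any $m\ge M/(2N)$, with probability at least $1-e^{-m}$,
$$|\langle E,X\rangle|\lesssim\sigma\sqrt m\,\|X\|\quad\text{for all $X$ of rank at most }2r.\tag{1}$$
Indeed, the supremum over unit rank-one tensors is at most twice the maximum over a product of $1/(2N)$-nets of spheres. This product has at most $(1+4N)^M$ points, so a union bound applies. Any $X$ in (1) is a sum of at most $2^ND$ orthogonal rank-one tensors.

The Bayesian model, Eqs. (37)–(39) of Nakajima and Sugiyama (2014), writes $X=A\cdot\mathcal G$. The rows of $A_n$ have prior $\mathcal N(0,C_n)$, and $\mathcal G$ has prior $\mathcal N(0,\bigotimes_nC_n)$. We call the entries of $C_n=\mathrm{diag}(c_{n,h})$ the *relevances*.

### 2.2 Free Energies and Local Solutions

Put $W=C^{-1/2}\cdot\mathcal G$, $Z_n=A_nC_n^{-1/2}$ and $B_n=Z_nC_n$, so that $X=B\cdot W$. Suppose that $r_n$ components survive in mode $n$. Dropping the terms of the discarded components, the MAP and PB free energies are, up to constants,
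$$2F=\sigma^{-2}\|Y-X\|^2+\Psi,$$
$$\Psi=\|W\|^2+\chi\log\det(I+\sigma^{-2}B^\top B)+\sum_n\big(\|Z_n\|^2+\nu_n\log\det C_n\big).\tag{2}$$

For PB, $\chi=1$ and $\nu_n=M_n$. Here $W$ is the posterior mean, and the posterior covariance has been set to its optimum $(I+\sigma^{-2}B^\top B)^{-1}$. For MAP, $\chi=0$ and $\nu_n=M_n+D/r_n$. If the discarded entries of an initial core of size $H$ are still counted, MAP has $\nu_n=M_n+\prod_{m\ne n}H_m$ instead. We allow any weights $\nu_n\ge M_n$ and put
$$\kappa=\frac1{2N}\sum_nr_n\nu_n\ \ge\ \frac M{2N}.$$
For fixed core sizes, $\kappa$ is of order $M$ in all three cases.

A *local solution of rank $r$* is a local minimum of $F$ with all $c_{n,h}>0$. Our negative results hold more generally for *second-order stationary points*, where the gradient vanishes and the Hessian is positive semidefinite.

The weights are *balanced* if $r_n\nu_n=2\kappa$ for all $n$. In that case $F$ is invariant under $C_n\mapsto\tau_nC_n$ with $\prod_n\tau_n=1$. Balance is automatic when all modes have the same dimensions. It can always be enforced by the normalization
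$$(\det C_1)^{1/r_1}=\dots=(\det C_N)^{1/r_N},\tag{3}$$
which is the analogue of fixing the ratio of the two hyperparameters in MF. Under (3), $F$ equals the objective with weights $2\kappa/r_n$, and by the invariance the two problems have the same local solutions up to rescaling.

For MF, existence is completely understood.

**Proposition 1** (Nakajima and Sugiyama, 2014). *In fully observed MF, a component has a non-trivial empirical MAP local solution if and only if its observed singular value exceeds $\sigma\sqrt{2M}$. For empirical PB, the threshold is $\sigma\big(M+\sqrt{2M_1M_2+\min(M_1,M_2)^2}\big)^{1/2}$.*

### 2.3 Stability of Tensors

The *capacity* of $G\in V$ is
$$\operatorname{cap}(G)=\inf\{\|g\cdot G\|:\ g_n\in\mathrm{SL}(r_n,\mathbb R)\}.$$
The tensor $G$ is *unstable* if its capacity is zero, and *semistable* otherwise. It is *polystable* if it is nonzero and the infimum is attained. These properties are invariant under invertible changes of basis. The unstable tensors form the *null cone* $\mathcal N_0$. It contains every rank-deficient tensor, so $\operatorname{dist}(S,\mathcal N_0)\le s(S)$. For square matrices, equality holds.

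For an index $\alpha=(\alpha_1,\dots,\alpha_N)$, let $e_\alpha\in\mathbb R^{\sum r_n}$ be the concatenation of the standard basis vectors numbered $\alpha_1,\dots,\alpha_N$. Let $u$ be the average of all the $e_\alpha$, so that $u_{n,h}=1/r_n$.

The following facts are classical (Birkes, 1971; Kempf and Ness, 1979; Richardson and Slodowy, 1990). See also Section 2.2 of Améndola et al. (2021).

**Proposition 2.**

(a) *A nonzero tensor whose marginals are all multiples of the identity is polystable.*

(b) *The capacity is continuous.*

(c) *$\mathcal N_0$ is the common zero set of finitely many homogeneous polynomials of positive degree that are invariant under $\prod_n\mathrm{SL}(r_n,\mathbb R)$.*

(d) *$G$ is unstable if and only if, in some bases, there is $w$ with $\langle w,u\rangle=0$ and $\langle w,e_\alpha\rangle>0$ whenever $G_\alpha\neq0$. The bases can be chosen orthonormal.*

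Let $d\ge1$ bound the degrees in (c), and define
$$\mathcal R(r)=\prod_nr_n+\sum_{\emptyset\ne I\subseteq\{1,\dots,N\}}(-1)^{|I|}\gcd(r_n:n\in I)^2 .$$

**Proposition 3** (Bryan et al., 2018; Derksen et al., 2022, Theorem 1.4). *If $\mathcal R(r)<0$, every tensor in $V$ is unstable. If $\mathcal R(r)\ge0$, all tensors outside the zero set of some nonzero polynomial are polystable.*

There are finitely many polytopes $\Delta_\Omega=\operatorname{conv}\{e_\alpha:\alpha\in\Omega\}$. Each is either at positive distance from $u$ or agrees near $u$ with a cone with vertex $u$. Hence there is $\eta_0=\eta_0(r)>0$ such that
$$q\in\Delta_\Omega,\ \ \|q-u\|_\infty\le\eta_0\quad\Longrightarrow\quad u\in\Delta_\Omega\ \text{ and }\ 2q-u\in\Delta_\Omega.\tag{4}$$

Call a unit tensor $W$ *nearly uniform* if $\|\mu_n(W)-I/r_n\|_{\rm op}\le\eta_0$ for all $n$. The vector $q(W)=\sum_\alpha W_\alpha^2e_\alpha$ lists the diagonals of the marginals. In any orthonormal bases, (4) therefore places $u$ in the polytope of the support of $W$. By Proposition 2(d), **a nearly uniform tensor is semistable**.

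## 3 THEORETICAL ANALYSIS

### 3.1 Ranks That Cannot Be Selected

In this subsection $Y$ is arbitrary, and $r$ need not be the true rank.

**Lemma 1.** *Let $B$ be a matrix with nonzero columns. Suppose that $O=I$ is a second-order stationary point of $\sum_h\log\|(BO)_h\|^2$ on the orthogonal group, where $(BO)_h$ is the $h$-th column. Then the columns of $B$ are orthogonal.*

*Proof.* Rotate two columns by an angle $\phi$, and let $x(\phi)$ be their inner product. Then $x''=-4x$, and the product of their squared norms is a constant plus $x^2$. If $x(0)\ne0$, stationarity gives $x'(0)=0$. Then $(x^2)''(0)=-8x(0)^2<0$, a contradiction. □

**Theorem 1.** *At a second-order stationary point of $F$, the tensor $X$ has rank $r$ and the weights must be balanced. For MAP, the core of $X$ is polystable. For PB with $\kappa\ge D/\eta_0$, it is semistable. In both cases $\mathcal R(r)\ge0$.*

*This remains true with any pattern of missing entries and with $\sigma^2$ estimated. For MAP, it holds for any twice differentiable likelihood of $X$.*

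*Proof.* Keep $\sigma$ fixed. Missing entries change the loss and replace $B^\top B$ by $B^\top\Pi B$, where $\Pi$ projects onto the observed entries. All variations below leave $X$, and hence the loss, unchanged.

Use $(W,B_n,C_n)$ as coordinates, and let $b_{n,h}$ be the columns of $B_n$. The terms involving $c_{n,h}$ are
$$\|b_{n,h}\|^2/c_{n,h}^2+\nu_n\log c_{n,h}.$$
Stationarity gives $2\|b_{n,h}\|^2=\nu_nc_{n,h}^2>0$. Maintaining this relation turns these terms into $\frac{\nu_n}2\log\|b_{n,h}\|^2$ plus a constant. The rotation $(B_n,W)\mapsto(B_nO,\,W\times_nO^\top)$ preserves all other terms. By Lemma 1, $B_n$ has orthogonal columns.

Next, vary along $(B_ne^{t\xi},\,W\times_ne^{-t\xi})$ with $\xi$ symmetric. Let
$$J=I-(I+\sigma^{-2}B^\top\Pi B)^{-1},$$
and let $J_n\succeq0$ be its partial trace over the modes other than $n$. The derivative of $\Psi$ at $t=0$ is
$$-2\operatorname{tr}(\xi\mu_n(W))+2\chi\operatorname{tr}(\xi J_n)+\nu_n\operatorname{tr}\xi .$$
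Therefore
$$\mu_n(W)=\tfrac{\nu_n}2I+\chi J_n.\tag{5}$$
In particular, $X$ has rank $r$. Taking traces gives $\|W\|^2=r_n\nu_n/2+\chi\operatorname{tr}J$ for every $n$, so the weights are balanced.

For MAP, (5) and Proposition 2(a) show that $W$ is polystable. For PB, put $j=\operatorname{tr}J\le D$. Then
$$\left\|\frac{\mu_n(W)}{\|W\|^2}-\frac I{r_n}\right\|_{\rm op}=\frac{\|J_n-jI/r_n\|_{\rm op}}{\kappa+j}\le\frac D\kappa,$$
so $W/\|W\|$ is nearly uniform. The core of $X$ differs from $W$ by an invertible change of basis. Proposition 3 completes the proof. □

For example, $\mathcal R(2,3,4)=\mathcal R(2,3,6)=0$, whereas $\mathcal R(2,3,5)=-6$ and $\mathcal R(3,4,11)=-12$. Generic tensors of the last two sizes have full rank. The normalization (3) repairs a lack of balance, but it does not remove this obstruction.

### 3.2 Existence away from the Null Cone

**Theorem 2.** *There is $K=K(r)$ such that (a) and (b) hold with probability at least $1-e^{-\kappa}$.*

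(a) *Suppose $s(S)\ge K\sigma\sqrt\kappa$. For every $\varepsilon>0$, the MAP or PB free energy restricted to $c_{n,h}\ge\varepsilon$ has a local minimum with $\|X-X^*\|\le K\sigma\sqrt\kappa$.*

(b) *Suppose the weights are balanced and $\operatorname{dist}(S,\mathcal N_0)\ge K\sigma\sqrt\kappa$. Then PB has a local solution of rank $r$ with $\|X-X^*\|\le K\sigma\sqrt\kappa$. The same holds for MAP if $\mathcal N_0$ is replaced by the set of non-polystable tensors.*

*In addition:*

(c) *Suppose the weights are balanced and $S$ is semistable. Write $E=\sigma E_0$. For almost every $E_0$ and all sufficiently small $\sigma$, MAP has a local solution of rank $r$, and these solutions tend to $X^*$ as $\sigma\to0$.*

For fixed rank and $\kappa$ of order $M$, the error has the minimax order $\sigma\sqrt M$ (Zhang and Xia, 2018). The constant in (a) does not depend on $\varepsilon$.

We need two lemmas. The first compares a tensor with its core.

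**Lemma 2.** *Let $X$ have rank $r$, and let $P_n$ project onto the column space of $X_{(n)}$. Put $V_n=(I-P_n)U_n^*$ and $\theta=\max_n\|V_n\|_{\rm op}$. Then $\theta\le\|X-X^*\|/s(S)$. There are orthonormal bases $U_n$ of these column spaces with*
$$\|U_n-U_n^*\|_{\rm op}\le\sqrt2\,\theta,\qquad\|U^\top\cdot X^*-S\|\le N\theta\min\{\theta\|S\|,\ \|X-X^*\|\}.$$

*Proof.* By polar decomposition, choose $U_n$ so that $Q_n=U_n^\top U_n^*$ is positive semidefinite. Then
$$0\preceq I-Q_n\preceq I-Q_n^2=V_n^\top V_n,\qquad (U_n-U_n^*)^\top(U_n-U_n^*)=2(I-Q_n).$$
Telescoping gives
$$\|Q\cdot S-S\|\le\sum_n\|(I-Q_n^2)S_{(n)}\|\le\theta\sum_n\|V_nS_{(n)}\|.$$
Finally, $\|V_nS_{(n)}\|=\|(I-P_n)(X^*-X)_{(n)}\|$. This number is at most $\min\{\theta\|S\|,\|X-X^*\|\}$ and at least $\|V_n\|_{\rm op}\,s(S)$. □

The second lemma is the main step. Although the penalty has singularities and narrow valleys, there is always an annulus across which its best value barely improves.

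Since $\Psi$ depends on $Z_n$ only through $Z_n^\top Z_n$, it is also defined for square matrices $Z_n\in\mathbb R^{r_n\times r_n}$. Call such a triple $(W,Z,C)$ a *representation* of $G=(ZC)\cdot W\in V$.

**Lemma 3.** *There is $K_0=K_0(r)$ with the following property. For all $S\in V$, $\sigma,R>0$ and $\varepsilon\ge0$, there are radii $R/2\le\rho_1<\rho_2\le R$ with $\rho_2-\rho_1\ge R/K_0$. Among representations with relevances at least $\varepsilon$, any one with $\|G-S\|\le\rho_2$ can be replaced by one with $\|G-S\|\le\rho_1$, while increasing $\Psi$ by at most $K_0\kappa$.*

*Proof.* We use the dominant-monomial argument familiar from Newton polygons. Let $\mathcal A$ be the set of $(\rho,x)\in\mathbb R\times\mathbb R_{>0}^{N+2}$ for which some allowed representation satisfies $\|G-S\|\le\rho R$ and
$$\|W\|^2+\sum_n\|Z_n\|^2\le x_0,\qquad\det C_n\le x_n,\qquad\det(I+\sigma^{-2}B^\top B)\le x_{N+1}.\tag{6}$$
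Membership is preserved when $x$ increases. By the Tarski–Seidenberg theorem, membership is determined by the signs of finitely many polynomials in $(\rho,x,S,\sigma,R,\varepsilon)$. These polynomials depend only on $r$.

Fix $S,\sigma,R,\varepsilon$ and write each polynomial as $\sum_ja_j(\rho)x^j$, where $j$ is a multi-index. The nonzero polynomials $a_j$ have $O(1)$ complex roots in total. Choose $\rho_0\in[0.6,0.9]$ at distance $\gtrsim1$ from all of them. There is then an interval $\mathcal I\subset[1/2,1]$ around $\rho_0$, of length $\gtrsim1$, on which every ratio $a_j(\rho)/a_j(\rho_0)$ lies in $[1/2,2]$.

Let $L$ bound the number of terms in each polynomial. Call $x$ *good* if, within each polynomial, the nonzero numbers $|a_j(\rho_0)|x^j$ differ pairwise by a factor greater than $4L$. For good $x$, one term determines the sign throughout $\mathcal I$. Membership of $(\rho,x)$ in $\mathcal A$ is then independent of $\rho\in\mathcal I$.

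In the coordinates $\log x$, the points that are not good lie in $O(1)$ slabs of width $O(1)$. By volume, these cannot cover a sufficiently large cube. So there is $\Lambda=\Lambda(r)\ge1$ such that every $x$ has a good $x'$ with $x\le x'\le\Lambda x$.

Let $[\rho_1,\rho_2]=R\,\mathcal I$. Given a representation within radius $\rho_2$, choose $x$ to give equality in (6). We obtain a representation within radius $\rho_1$ that satisfies (6) with $\Lambda x$. Divide its $W$ and all its $Z_n$ by $\sqrt\Lambda$, and multiply each $C_n$ by $\Lambda^{(N+1)/(2N)}$. This preserves $G$ and the lower bound $\varepsilon$, and restores the bound $x_0$. The determinants in (6) exceed their original values by factors $O(1)$. Hence $\Psi$ has increased by $O(1+\sum_n\nu_n)=O(\kappa)$. □

*Proof of Theorem 2.* Work on the event (1) with $m=\kappa$. Apply Lemma 3 with $R=K_1\sigma\sqrt\kappa$, taking $\varepsilon=0$ in case (b). Put $\rho=(\rho_1+\rho_2)/2$. We choose $K_1$ large, and then $K$ much larger than $K_1$. We minimize $F$ subject to $\|X-X^*\|\le\rho$.

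Every feasible $X$ has rank exactly $r$, because $\rho<s(S)$. By Lemma 2, it has a core $G$ with
$$\|G-S\|\le\rho+N\rho^2/s(S)\le\rho_2.$$

*The minimum is attained.* In case (a), the sublevel sets of $F$ are compact.

In case (b), write $X=U\cdot G$, $\Gamma_n=U_n^\top B_nB_n^\top U_n$ and $\Gamma=\bigotimes_n\Gamma_n$. Optimize the relevances and the rotations used in Theorem 1. By Hadamard's inequality, $\Psi$ becomes, up to a constant,
$$\langle G,\Gamma^{-1}G\rangle+\chi\log\det(I+\sigma^{-2}\Gamma)+\kappa\log\tau,\qquad\tau=(\det\Gamma)^{1/D}.\tag{7}$$
At fixed $\tau$, the infimum of the first term is $\operatorname{cap}(G)^2/\tau$.

For MAP, the infimum of (7) is therefore $2\kappa\log\operatorname{cap}(G)$ plus a constant. It is continuous in $G$, and it is attained because $G$ is polystable. The feasible pairs $(U,G)$ form a compact set, so a minimizer exists.

For PB, the capacity is bounded away from zero on the feasible set. On a sublevel set of (7), the first and last terms keep $\tau$ away from zero, and the middle term bounds $\Gamma$ above. The sublevel set is thus compact.

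*The minimizer is interior.* Suppose it satisfies $\|X-X^*\|=\rho$. Lemma 3 gives a competitor $X'=U^*\cdot G'$ with $\|X'-X^*\|\le\rho_1$ and a penalty larger by at most $K_0\kappa$. By (1),
$$\|Y-X\|^2-\|Y-X'\|^2\ge\rho^2-\rho_1^2-2\langle E,X-X'\rangle\ge\frac{R^2}{2K_0}-O(\sigma\sqrt\kappa R).$$
For large $K_1$, this exceeds $K_0\sigma^2\kappa$, a contradiction. The minimizer is therefore a local minimum, which proves (a) and (b).

*Part (c).* Here everything except $\sigma$ is fixed, and constants may depend on the fixed quantities. Minimize
$$\sigma^{-2}\|Y-X\|^2+2\kappa\log\operatorname{cap}(G)$$
over tensors of rank $r$ in a small closed ball around $X^*$ on which the capacity is positive. Comparison with $X^*$ gives $\|X-X^*\|=O(\sigma)$, so the minimizer is interior.

With the bases of Lemma 2, $Y'=U^\top\cdot Y$ equals $S+\sigma U^{*\top}\cdot E_0+O(\sigma^2)$. Comparison with $U\cdot Y'$ gives
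$$\sigma^{-2}\|Y'-G\|^2\le2\kappa\log\frac{\operatorname{cap}(Y')}{\operatorname{cap}(G)}\longrightarrow0 .$$
Thus $G=S+\sigma(U^{*\top}\cdot E_0+o(1))$.

Since $S$ is semistable, $\mathcal R(r)\ge0$. Let $P$ be the polynomial in Proposition 3. The lowest-order homogeneous part of $P(S+\cdot)$ is almost surely nonzero at $U^{*\top}\cdot E_0$. Hence $G$ is polystable for small $\sigma$, and the infimum in (7) is attained. □

### 3.3 Non-existence on the Null Cone

**Theorem 3.** *Let $S_0\in V$ be unstable, with $\|S_0\|=1$ and $s(S_0)>0$. There are $K,\delta>0$, depending only on $S_0$, with the following property. Suppose that*
$$\gamma\ge K\sigma\sqrt\kappa,\qquad\|S-\gamma S_0\|\le\delta\sigma\sqrt\kappa .$$
*Then, for MAP and for PB, with probability at least $1-Ke^{-\kappa/K}$, the free energy of rank $r$ has no second-order stationary point with $\|X-X^*\|\le\delta\gamma$.*

There is no upper bound on the signal strength $\gamma$. The proof rests on a deterministic lemma: the stationarity equations can be solved near $S_0$ only if the data are far from $S_0$ relative to the penalty.

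**Lemma 4.** *For every unstable $S_0$ there is $\delta_0>0$ such that the system*
$$G=(OT)\cdot W,\qquad Y'-G=\lambda\,(OT^{-1})\cdot W,\qquad\|Y'-S_0\|^2\le\lambda/d\tag{8}$$
*has no solution with $\|G-S_0\|\le\delta_0$. Here $\lambda>0$, $Y'\in V$, each $O_n$ is orthogonal, each $T_n$ is positive diagonal, and $W$ is nearly uniform with diagonal marginals.*

*Proof.* By changing signs of slices of $W$, we may assume $\det O_n=1$. The tensors $G$ occurring in solutions form a semialgebraic set. They are semistable, so $S_0$ is not among them.

Suppose that $S_0$ lies in the closure of this set. As in standard proofs of Łojasiewicz inequalities, we apply curve selection and semialgebraic choice (van den Dries, 1998). They give a semialgebraic family of solutions, indexed by small $z>0$, with $G\to S_0$ as $z\to0$. By Puiseux expansion there are $p>0$, $\Delta\ne0$ and $w\in\mathbb R^{\sum r_n}$ such that
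$$G-S_0=z^p(\Delta+o(1)),\qquad z\dot G=pz^p(\Delta+o(1)),$$
$$t_{n,h}\asymp z^{w_{n,h}},\qquad z\dot t_{n,h}/t_{n,h}\to w_{n,h}.$$
Here $t_{n,h}$ are the entries of $T_n$, and constants may depend on the curve. Also $W$ converges to a nearly uniform $W_0$. Put $t_\alpha=\prod_nt_{n,\alpha_n}$ and $q=q(W_0)$.

We first show that
$$\langle w,q\rangle\ge\frac p{2d}.\tag{9}$$
Since $W_0$ is semistable, some homogeneous invariant $P$ of degree $1\le k\le d$ has $P(W_0)\ne0$. Then
$$|P(G)|=|P(W)|\prod_n(\det T_n)^{k/r_n}\asymp z^{k\langle w,u\rangle}.$$
On the other hand, $P(S_0)=0$ gives $P(G)=O(z^p)$. Therefore $\langle w,u\rangle\ge p/d$.

The numbers $t_\alpha W_\alpha$ are bounded, so $\langle w,e_\alpha\rangle\ge0$ on the support of $W_0$. By (4), the polytope of this support contains $2q-u$. Hence $\langle w,2q-u\rangle\ge0$, and (9) follows.

Now differentiate the first equation in (8) and pair it with the second. With the skew-symmetric matrices $\Omega_n=O_n^\top\dot O_n$, we obtain
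$$\frac{\langle Y'-G,\dot G\rangle}\lambda=\sum_n\operatorname{tr}\big(T_n^{-1}\Omega_nT_n\,\mu_n(W)\big)+\sum_\alpha W_\alpha^2\frac{\dot t_\alpha}{t_\alpha}+\langle W,\dot W\rangle .$$
The first sum vanishes because $\mu_n(W)$ is diagonal and $T_n^{-1}\Omega_nT_n$ has zero diagonal. The last term vanishes because $\|W\|=1$. By (9),
$$z\langle Y'-G,\dot G\rangle\ge(1-o(1))\frac{p\lambda}{2d}.$$

However, writing $a=\|G-S_0\|$ and $b=\|Y'-S_0\|$, the expansions give
$$z\langle Y'-G,\dot G\rangle\le p\big[(1+o(1))ab-(1-o(1))a^2\big]\le(1+o(1))\frac{pb^2}4\le(1+o(1))\frac{p\lambda}{4d}.$$
This is a contradiction. □

*Proof of Theorem 3.* Constants may depend on $S_0$. We choose $\delta$ small and then $K$ large. We may assume $\kappa\ge D/\eta_0$, since otherwise the probability bound is vacuous.

With the stated probability, (1) holds with $m=\kappa$, and $\|U^{*\top}\cdot E\|\le\delta\sigma\sqrt\kappa$. The latter is a tail bound for a $\chi^2_D$ variable. Absorb $U^*\cdot(S-\gamma S_0)$ into $E$. We may then assume that $S=\gamma S_0$, that (1) holds, and that $\|U^{*\top}\cdot E\|\le2\delta\sigma\sqrt\kappa$.

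Suppose that a second-order stationary point has $\|X-X^*\|\le2\delta\gamma$. By Theorem 1, the weights are balanced and $X$ has rank $r$. We use the notation of Lemma 2.

*Subspaces.* Rotating $Z_n$ from the left preserves $\Psi$. Stationarity therefore makes $Y_{(n)}X_{(n)}^\top$ symmetric, so $I-P_n$ annihilates it. This gives
$$V_n\big(U_n^{*\top}X^*_{(n)}X_{(n)}^\top\big)=-(I-P_n)E_{(n)}X_{(n)}^\top .$$
The matrix in parentheses has $r_n$-th singular value at least $\gamma^2(s(S_0)^2-2\delta)$. By (1), the right-hand side has operator norm $O(\sigma\sqrt\kappa\,\gamma)$. Thus $\theta\lesssim\sigma\sqrt\kappa/\gamma\le1/K$.

*Projected data.* Put $G=U^\top\cdot X$ and $Y'=U^\top\cdot Y$. Telescoping and (1) give $\|U^\top\cdot E-U^{*\top}\cdot E\|\lesssim\theta\sigma\sqrt\kappa$. By Lemma 2,
$$\|Y'-\gamma S_0\|\le N\theta^2\gamma+2\delta\sigma\sqrt\kappa+O(\theta\sigma\sqrt\kappa)\le\sigma\sqrt{\kappa/d},$$
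$$\|G-\gamma S_0\|\le2\delta\gamma+N\theta^2\gamma\le\delta_0\gamma .$$

*Stationarity of the core.* The proof of Theorem 1 shows that $B_n=U_nO_nT_n$, with $O_n$ orthogonal and $T_n$ positive diagonal. Stationarity in $W$ gives
$$G=(OT)\cdot W,\qquad Y'-G=\sigma^2(OT^{-1})\cdot W.$$
Since $B^\top B$ is diagonal, so are $J$ and the marginals in (5). Moreover, $W/\|W\|$ is nearly uniform and $\|W\|^2\ge\kappa$.

Normalize $W$, divide $G$ and $Y'$ by $\gamma$, and multiply $T_1$ by $\|W\|/\gamma$. This produces a solution of (8) with $\lambda=\sigma^2\|W\|^2/\gamma^2\ge\sigma^2\kappa/\gamma^2$, contradicting Lemma 4. □

Theorems 2 and 3 give an exact dichotomy for both methods with balanced weights. Fix $S$, let $\sigma\to0$, and then let $M\to\infty$. **The probability that a local solution of rank $r$ exists near $X^*$ tends to one if $S$ is semistable, and to zero if $S$ is unstable.**

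### 3.4 Empirical Variational Bayes

Empirical VB minimizes
$$2F^{\rm VB}=\sigma^{-2}\,\mathbb E\|Y-(ZC)\cdot W\|^2+2\,\mathrm{KL}$$
over the relevances and over independent Gaussian posteriors for $W,Z_1,\dots,Z_N$. Here KL is the divergence from their standard normal priors. We allow $c_{n,h}=0$, which discards a component.

**Theorem 4.** *Let $\eta=\sigma\sqrt M/\|S\|\le1$ and $\ell=\log(e/\eta)$. There is $K=K(r)$ such that, if $s(S)\ge K\sigma\sqrt{M\ell}$, the following holds with probability at least $1-e^{-M}$. The VB free energy with core size $r$ attains its minimum. At every minimizer all relevances are positive, and the posterior mean satisfies $\|\widehat X-X^*\|\lesssim\sigma\sqrt{M\ell}$.*

*Proof.* The relevances enter only through $t_\alpha=\prod_nc_{n,\alpha_n}$, and these tensors $t$ form a closed set. On a sublevel set, the KL term bounds the posterior means, and bounds the covariances above and away from zero. Conditioning on $Z$ gives
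$$\mathbb E\|Y-X\|^2\ge\lambda_{\min}(\operatorname{Cov}W)\sum_\alpha t_\alpha^2\prod_n\mathbb E\|z_{n,\alpha_n}\|^2,$$
where $z_{n,h}$ are the columns of $Z_n$. So $t$ is bounded as well, and a minimizer exists.

Consider the trial posterior with means $\sqrt M\,U_n^*$ for $Z_n$ and $S/\|S\|$ for $W$, all covariances $\eta^2I$, and $t_\alpha=\|S\|M^{-N/2}$. Under it, $X$ has mean $X^*$ and total variance
$$\|S\|^2\Big[(1+\eta^2D)\prod_n(1+\eta^2M_n/M)-1\Big]\lesssim\sigma^2M .$$
Its KL term is $O(M\ell)$. By Jensen's inequality, every minimizer therefore satisfies
$$\|Y-\widehat X\|^2\le\|E\|^2+O(\sigma^2M\ell).$$
Expanding the square and using (1) with $m=M$ gives the error bound. For large $K$, the error is less than $s(S)$. Hence $\widehat X$ has rank $r$, and no relevance vanishes. □

For $S=\gamma S_0$, the hypothesis holds once $\gamma$ is a sufficiently large multiple of $\sigma\sqrt M$. Thus VB retains all true components on the same data for which Theorem 3 rules out MAP and PB.

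## 4 PRACTICAL IMPLICATIONS

### 4.1 Common Models Are Unstable

A nonsingular matrix is never unstable. For $N\ge3$, Proposition 2(d) shows that each of the following models has an unstable core.

**Additive and polynomial models.** Let $X^*$ be a polynomial of total degree $m\ge1$ in covariates $x_1(i_1),\dots,x_N(i_N)$, with rank $(m+1,\dots,m+1)$. In the monomial bases, indexed by $h=0,\dots,m$, take $w_{n,h}=m/2-h$. On the support, $\langle w,e_\alpha\rangle\ge(N-2)m/2>0$. The case $m=1$ includes the main-effects model $X^*_{ijk}=a_i+b_j+c_k$.

**Models without the highest-order interaction.** Let $X^*=\sum_nf_n$, where $f_n$ does not depend on $i_n$, and suppose $\sum_n1/r_n<1$. For $N=3$, this is the pairwise-interaction model. Choose bases so that $U_n^{*\top}\mathbf 1$ is a multiple of the first basis vector. Every index in the support then has some $\alpha_n=1$. Take $w_{n,h}=\mathbf 1\{h=1\}-1/r_n$.

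**Unequal blocks.** Let the core be block diagonal with two blocks, the first occupying a fraction $a_n$ of mode $n$, with $a_1<a_2$. Let $\iota_n$ be the indicator of the first block in mode $n$. Take $w_1=\iota_1-a_1$, $w_2=a_2-\iota_2$, and $w_n=0$ otherwise. On both blocks, $\langle w,e_\alpha\rangle=a_2-a_1>0$.

### 4.2 Local Search and Pruning

**Corollary 1.** *For every $Y$ and almost every initial point, the gradient flow of $F$ either converges to a second-order stationary point or takes some relevance arbitrarily close to zero. Whenever Theorem 1 excludes the rank, the second alternative holds. On the event of Theorem 3, it holds unless the flow converges to a point with error greater than $\delta\gamma$.*

*Proof.* If the relevances stay bounded away from zero, the trajectory stays in a compact set, because $F$ decreases. Since $F$ is analytic, the trajectory converges to a stationary point by Łojasiewicz's theorem. By the center-stable manifold theorem, the initial points attracted to stationary points with a negative Hessian eigenvalue form a null set (see Lee et al., 2019, for this argument). □

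In these cases, any positive pruning threshold eventually discards a true component from an accurate fit.

A relative threshold does not help. The same proof applies to the flow constrained by (3). If the condition numbers of all $C_n$ stay bounded, all relevances are comparable to one number $c$. If $X$ also stays away from zero, then $\|W\|^2+\sum_n\|Z_n\|^2$ is at least a constant times $c^{-2N/(N+1)}$. This dominates the logarithmic terms as $c\to0$, so $c$ is bounded away from zero. Therefore, in the second alternative of Corollary 1, an accurate fit forces some $C_n$ to become arbitrarily ill-conditioned.

A floor $c_{n,h}\ge\varepsilon$ restores an accurate estimate, by Theorem 2(a). In the obstructed cases, that estimate must have a true component exactly at the floor, since it would otherwise be an unconstrained local solution. The estimate of $X^*$ can thus be good while the relevances misreport its rank.

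These findings bear on the experiments of Nakajima and Sugiyama (2014), who avoided pruning because the estimated rank was sensitive to it. Their artificial tensor has $r_nM_n=90,160,250$, so its PB weights are unbalanced. Their most frequent MAP rank on the FIA data is $(3,5,2)$, for which $\mathcal R=-6$. If the reported ranks count the surviving components, these runs cannot have ended at local minima.

### 4.3 A Point Estimator That Recovers the Rank

The capacity arises because the prior precision of a core entry is a product over the modes. Replace the product by a sum, and constrain the factors $U_n$ to have orthonormal columns:
$$2F^\oplus=\sigma^{-2}\|Y-U\cdot G\|^2+\sum_{n,h}\left(\frac{\mu_n(G)_{hh}}{c_{n,h}}+\nu\log c_{n,h}\right).$$
Eliminating $c$ gives a log-sum penalty on the core slices, of the kind proposed by Yang et al. (2016). For $N=2$ and $\nu=M/4$, it gives the same penalty on singular values as empirical MAP for MF. The core update is an entrywise shrinkage, and no posterior covariance is needed.

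**Theorem 5.** *Fix upper bounds $H_n\ge r_n$. There are $K_1,K$, depending only on $H$, such that for $\nu=K_1M$ the following holds with probability at least $1-e^{-M}$.*

(a) *Every local solution of $F^\oplus$ with core size $r'\le H$ has $r'\le r$ in every mode.*

(b) *If $s(S)\ge K\sigma\sqrt M$, there is a local solution of rank $r$ with $\|X-X^*\|\le K\sigma\sqrt M$.*

*Proof.* Use (1) with $m=M$ and with $H$ in place of $r$. Constants depend on $H$.

(a) At a local solution, $\mu_n(G)_{hh}=\nu c_{n,h}$. Lemma 1, applied to $G_{(n)}^\top$, then gives $\mu_n(G)=\nu C_n$. Stationarity in $G$ reads
$$U^\top\cdot(Y-X)=\sigma^2\sum_mG\times_mC_m^{-1}.$$
If $r_n'>r_n$, there is a unit vector $v$ with $U_nv$ orthogonal to the columns of $U_n^*$. Pair the equation with $G_v=G\times_nvv^\top$, and put $X_v=U\cdot G_v$. The term $m=n$ contributes $\sigma^2\nu$, and the other terms are nonnegative. Hence
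$$\sigma^2\nu\le\langle E,X_v\rangle-\|X_v\|^2\lesssim\sigma^2M,$$
which is impossible for large $K_1$.

(b) Optimizing $c$ and the rotations turns the penalty into $\nu\sum_n\log\det\mu_n(G)$ plus a constant. Minimize over tensors of rank $r$ with $\|X-X^*\|\le R$, where $R=K_2\sigma\sqrt M\le s(S)/2$. By Weyl's inequality, the penalty varies by $O(\nu)$ on this compact set. On its boundary, $\|Y-X\|^2-\|E\|^2\ge R^2-O(\sigma\sqrt MR)$. For large $K_2$, the minimizer is therefore interior. Take $K=2K_2$. □

## 5 CONCLUSION

In MF, empirical MAP and empirical PB retain a component when its singular value is large enough. In Tucker factorization, the existence of their local solutions is governed by the null cone. This excludes some ranks altogether and excludes several standard models at arbitrarily high signal-to-noise ratio. VB has no such restriction, so the two methods are not general substitutes for it. An additive precision removes the restriction at the cost of a point estimator.

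Theorems 2–5 assume a fully observed tensor and a known noise variance, and their constants are not optimized. We have not shown that a particular algorithm finds the solutions in Theorems 2 and 5, nor that VB discards all superfluous Tucker components.
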